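\documentclass[10pt]{article}

\usepackage{fullpage,amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Random translations of consecutive maxima with unknown translators and unknown weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $M_n$ be the maximum of a random sample of size $n$ from a non-degenerate distribution $F$. Suppose that, for infinitely many $n$, $M_n$ is distributed as $M_{n-1}$ plus an independent affine combination of $k$ fixed independent random variables. The laws of these variables are unknown, and the coefficients may depend on $n$ in any way. We prove that $F$ is either a Gumbel distribution or the $m$th power of a shifted exponential distribution function, with an integer $m\le k$. No continuity, smoothness or moment condition is assumed. We also show that $F$ is analytic in the interior of its support whenever $M_{n-1}$ is a convolution factor of $M_n$ for infinitely many $n$. For $k=1$ and positive weights, two sample sizes characterize the exponential law among distributions with lower endpoint zero and a density analytic there.
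\end{abstract}

\section{Introduction}

Many characterizations of the exponential distribution are converses to R\'enyi's representation \cite{R53} of its order statistics; see \cite{AH10} for a survey. Let $X_1,X_2,\ldots$ be independent copies of a random variable $X$ with distribution function $F$, and put $M_n=\max\{X_1,\ldots,X_n\}$. An exponential parent satisfies
\be\label{CY}
M_{n-1}+\frac1n X_n\eqd M_n .
\ee
Arnold and Villase\~nor \cite{AV13} for $n=2$, and Chakraborty and Yanev \cite{CY13} for any fixed $n$, proved the converse for analytic densities.

Call $Y_n$ a {\it translator} of order $n$ if it is independent of $M_{n-1}$ and $M_{n-1}+Y_n\eqd M_n$. Equation (\ref{CY}) says three things: a translator exists, it is a multiple of a copy of the parent, and the multiplier is $1/n$. We ask how much of this is responsible for exponentiality.

Existence alone is not. Let $X$ be the extinction time of a continuous-time Markov branching process \cite{AN72} that starts from one individual and dies out almost surely. Then $M_n$ is the extinction time from $n$ individuals. The population decreases by unit steps, so the passage time from $n$ to $n-1$ is a translator, for every $n$. The pure death process gives (\ref{CY}), and the critical birth and death process gives $F(x)=x/(1+x)$.

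Our main result shows that what matters is that the translators be built from finitely many laws. Neither these laws nor the weights need to be known, and the laws need not be related to $F$.

\vspace{0.3cm}{\bf Theorem 1}\ {\it Let $X$ be a non-degenerate real random variable and let $k\ge1$. The following are equivalent.

{\rm (a)} There are independent random variables $T_1,\ldots,T_k$, independent of the sample, such that for infinitely many $n$
\be\label{main}
M_{n-1}+c_{n,1}T_1+\cdots+c_{n,k}T_k+d_n\eqd M_n
\ee
with some real numbers $c_{n,i}$ and $d_n$.

{\rm (b)} For some $\lambda>0$, real $\mu$ and integer $1\le m\le k$,
\be\label{laws}
F(x)=\exp\{-e^{-\lambda(x-\mu)}\}\qquad\mbox{or}\qquad F(x)=\bigl(1-e^{-\lambda(x-\mu)}\bigr)^mI(x>\mu).
\ee}

The case $k=1$ gives a converse to R\'enyi's representation of the maximum in which neither the summands nor the weights are specified.

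\vspace{0.3cm}{\bf Corollary}\ {\it Let $T_1,T_2,\ldots$ be independent with a common, arbitrary law. If $X$ is non-degenerate and $M_n\eqd b_n+c_1T_1+\cdots+c_nT_n$ for all $n$, with real sequences $(b_n)$ and $(c_n)$, then $X$ is shifted exponential or Gumbel.}

\vspace{0.3cm}The proof begins with a result about arbitrary translators. It shows that their existence forces analyticity of $F$ in the interior of its support.

\vspace{0.3cm}{\bf Theorem 2}\ {\it Let $X$ be non-degenerate, with lower endpoint $x_0\ge-\infty$. Suppose that a translator $Y_n$ exists for every $n$ in an infinite set $\cN\subset\{2,3,\ldots\}$. Then $Y_n\ge0$, and $nY_n$ converges in distribution along $\cN$ to a random variable $Z$ with $P(Z>0)>0$. On $(x_0,\infty)$ the function $F$ is real analytic, $F'/F$ decreases strictly from $\infty$ to $0$, and
\be\label{ode}
F(x)=\E\exp\{-ZF'(x)/F(x)\}.
\ee
The law of $Z$ determines $F$ up to a shift.}

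\vspace{0.3cm}The branching examples show that $k$ sample sizes are not enough in Theorem 1, since one can take the $T_i$ to be the translators themselves. We do not know whether some number of sizes depending only on $k$ is enough. For $k=1$ and a density analytic at zero, two sizes suffice. In the next statement we put $M_0=0$, so that $Y_1\eqd X$.

\vspace{0.3cm}{\bf Theorem 3}\ {\it Let $X$ have lower endpoint $0$ and a density that is analytic on some interval $[0,\varepsilon)$. Suppose that translators exist for two sizes $1\le n<n'$, and that $Y_{n'}\eqd cY_n+d$ for some $c>0$ and real $d$. Then $X$ is exponential.}

\vspace{0.3cm}The theorem of \cite{CY13} is the case $n=1$, $c=1/n'$, $d=0$. The Maclaurin series technique of \cite{AV13}, which we use for Theorem 3, was applied to further identities by Yanev and Chakraborty \cite{YC14}, Milo\v{s}evi\'c and Obradovi\'c \cite{MO14}, and Aleksi\'c et al.\ \cite{ADMO26}. In those papers the weights are prescribed, the summands are copies of the parent, and the density is analytic. Weso{\l}owski and Ahsanullah \cite{WA04} and Casta\~no-Mart\'inez et al.\ \cite{CLS12} prescribe the law of the translator instead. Ahsanullah, Nevzorov and Yanev \cite{ANY11} treated one exponential shift on each side, and asked what the parent can be when order statistics differ by a linear combination of exponential variables. Theorem 1 answers this for consecutive maxima when the relation holds for infinitely many sizes with a bounded number of terms, and it does so for summands of any law.

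For Theorem 1 we expand the ratio $\E e^{-sM_n}/\E e^{-sM_{n-1}}$ in powers of $1/n$. Such a series is usually divergent. We show that (\ref{main}) makes it converge, and that convergence leaves only two explicit families of quantile functions.

\section{Preliminaries}

Write $(s)_r=s(s+1)\cdots(s+r-1)$. Let $Q(u)=u+O(u^2)$ be holomorphic at zero, with real coefficients. Define polynomials $a_r$ by $(Q(u)/u)^s=\sum_{r\ge0}a_r(s)u^r$, and define formal power series in $z$ by
\be\label{rho}
A(z,s)=\sum_{r\ge0}a_r(s)(s+1)_r\,z^r,\qquad
\rho(z,s)=(1-z)^s\,\frac{A(z,s)}{A(z/(1-z),s)} .
\ee
Their coefficients are polynomials in $s$. If $j$ is a positive integer, then $(1-j)_r=0$ for $r\ge j$. Hence $P_j(t)=t^jA(1/t,-j)$ is a monic polynomial of degree $j$, and
\be\label{rhoj}
\rho(1/t,-j)=P_j(t)/P_j(t-1)
\ee
for large $t$. For small $\varepsilon>0$, termwise integration continues the function $s\mapsto t\int_0^\varepsilon e^{-tu}Q(u)^s\,du$ meromorphically to the plane. Its pole at $s=-j$ is at most simple, with residue
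\be\label{res}
\sum_{r=0}^{j-1}a_r(-j)\frac{t(-t)^{j-1-r}}{(j-1-r)!}=\frac{(-1)^{j-1}}{(j-1)!}P_j(t).
\ee

The next lemma is the main analytic tool. Its proof turns a difference equation into a convolution equation that is singular on $2\pi i\mathbb Z$. This device is standard in \'Ecalle's theory of resurgence \cite{MS16}, but we use no result of that theory.

\vspace{0.3cm}{\bf Lemma 1}\ {\it If $\rho(\cdot,s)$ has a positive radius of convergence for every $s>0$, then
\be\label{Qform}
Q(u)=ue^{\alpha u}\qquad\mbox{or}\qquad Q(u)=m(1-e^{-u/m})e^{\alpha u}
\ee
for some real $\alpha$ and positive integer $m$.}

\vspace{0.3cm}{\bf Proof.} (i) {\it A convolution equation.} Fix $s>0$ and put $y=Q^s$. The termwise Laplace transform $u^p\mapsto\Gamma(p+1)t^{-p-1}$ takes $y$ to the formal series $\hat y(t)=\Gamma(s+1)t^{-s-1}A(1/t,s)$, and takes $e^uy$ to $\hat y(t-1)$. By assumption,
\[
\frac{\hat y(t-1)}{\hat y(t)}=\frac1{(1-1/t)\rho(1/t,s)}=1+\sum_{r\ge1}h_rt^{-r}
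\]
converges for large $t$, and $h_1=s+1$. So $H(u)=\sum_{r\ge1}h_ru^{r-1}/(r-1)!$ is entire of exponential type, with $H(0)=s+1$. The termwise transform is injective and takes convolutions to products. Therefore, near zero,
\be\label{volt}
(e^u-1)y(u)=\int_0^uH(u-w)y(w)\,dw .
\ee

It follows that $y$ continues analytically along every path that leaves zero and then avoids $2\pi i\mathbb Z$, and that (\ref{volt}) holds with the integral taken along the path. Indeed, suppose the continuation has reached a point $u_1$ in a disc disjoint from $2\pi i\mathbb Z$. The integral from $0$ to $u_1$ is an entire function of $u$. So (\ref{volt}) is a linear Volterra equation of the second kind based at $u_1$, and its Neumann series converges throughout the disc.

This applies to $s=1$ and to irrational $s$. Hence $Q$ has no zeros on these paths apart from the starting point, and $\log Q$ continues along them too.

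(ii) {\it The first singular point.} Suppose that $\log(Q(u)/u)$ is not entire. By (i), its circle of convergence passes through a singular point $u_0=\pm2\pi im$, where $m$ is a positive integer. We claim that
\be\label{quasi}
Q(u)=C_*Q(u-u_0)
\ee
for a constant $C_*\neq0$. Let $0<s<1$ and $\zeta=u-u_0$. Differentiating (\ref{volt}) gives
\[
(e^u-1)y'=(s+1-e^u)y+J,\qquad J(u)=\int_0^uH'(u-w)y(w)\,dw .
\]
Consequently
\be\label{ineq}
\bigl|(\zeta^{-s}y)'\bigr|\le C|\zeta|^{-s-1}\bigl(|\zeta||y|+|J|\bigr),\qquad 0<|\zeta|\le1 .
\ee

Continue $y$ along the segment from $0$ towards $u_0$ until $|\zeta|=r_0\le1$, then along this circle through an angle in $[0,2\pi]$, and then radially inwards. Let $S$ be the maximum of $|y|$ on the radial part traversed so far. On that part $|J|\le C_0+Cr_0S$, and integration of (\ref{ineq}) gives $S\le C_1+C_2r_0S$. All constants are independent of the angle, and $C_2$ is independent of $r_0$. Taking $r_0$ small, we see that $y$ is bounded on this full sector around $u_0$.

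On the segment $(0,u_0)$, near $u_0$, let $y_0$ be the original branch and $y_1$ its continuation once around $u_0$. Subtract their equations and shrink the circle to $u_0$. The bounded function $\Delta=y_1-y_0$ satisfies
\be\label{hom}
(e^u-1)\Delta(u)=\int_{u_0}^uH(u-w)\Delta(w)\,dw .
\ee
Since $e^{u_0}=1$, the function $Q(\zeta)^s$ also satisfies (\ref{hom}).

Every bounded solution $\Delta$ of (\ref{hom}) is a multiple of $Q(\zeta)^s$ near $u_0$. To see this, put $S(r)=\sup_{|\zeta|\le r}|\Delta|$. The derivation of (\ref{ineq}) now gives
\[
|(\zeta^{-s}\Delta)'|\le C|\zeta|^{-s}S(|\zeta|).
\]
As $s<1$, the function $\zeta^{-s}\Delta$ has a limit at $\zeta=0$. After subtracting a multiple of $Q(\zeta)^s$ we may assume that the limit is zero. Integration then gives $S(r)\le C'rS(r)$, so $\Delta$ vanishes near $u_0$.

Let $f_0$ and $f_1$ be the branches of $\log Q(u)-\log Q(\zeta)$ that correspond to $y_0$ and $y_1$, with the same branch of $\log Q(\zeta)$ in both. We have shown that $e^{sf_1}-e^{sf_0}$ does not depend on $u$. Thus
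\[
f_1'e^{sf_1}=f_0'e^{sf_0},\qquad 0<s<1 .
\]
If $f_1\equiv f_0$, then $\log Q$ is single-valued around $u_0$ and its real part is bounded above. The singularity is then removable, contrary to the choice of $u_0$. So $f_1\ne f_0$ on some interval. Varying $s$ shows that $f_0'=0$ there, which proves (\ref{quasi}).

By (i), $\log(Q(u)/u)$ is holomorphic in the strip $|{\rm Im}\,u|<2\pi m$. Hence (\ref{quasi}) extends $Q$ to an entire function whose zeros are simple and form the set $2\pi im\mathbb Z$. In the remaining case, where $\log(Q(u)/u)$ is entire, $Q$ is entire and its only zero is the simple zero at the origin.

(iii) {\it Growth.} Take $s=1$. A point $u$ at distance at least 1 from $2\pi i\mathbb Z$ can be joined to the point 1 by a path of length $O(|u|)$ on which $|e^w-1|$ is bounded below by a positive absolute constant. Since $|H(w)|\le Ce^{C|w|}$, equation (\ref{volt}) and Gronwall's inequality give $|Q(u)|\le C'e^{C'|u|}$. The maximum principle extends such a bound to all $u$. Hadamard's factorization theorem now gives (\ref{Qform}), and $\alpha$ is real because $Q$ is real. \hfill$\Box$

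\vspace{0.3cm}We also need the following standard consequence of R\"uckert's Nullstellensatz and the curve selection lemma of local analytic geometry; see \cite{JP00} for this theory. An {\it arc} is a holomorphic map germ $\gamma:(\mathbb C,0)\to(\mathbb C^N,0)$.

\vspace{0.3cm}{\bf Lemma 2}\ {\it Let $\mathcal I$ be a proper ideal in the ring of holomorphic germs at $0\in\mathbb C^N$. If a germ $g$ vanishes along every arc along which all members of $\mathcal I$ vanish, then some power of $g$ belongs to $\mathcal I$.}

\vspace{0.3cm}The last lemma is used only for Theorem 3.

\vspace{0.3cm}{\bf Lemma 3}\ {\it Let $p$ and $j$ be positive integers, not both equal to 1. Let $g_n$ be the geometric mean of $B_n=\{pn-p+1,\ldots,pn\}$. Then $g_n^{-j}\sum_{i\in B_n}(i)_j$ is strictly decreasing in $n\ge1$.}

\vspace{0.3cm}{\bf Proof.} The expression is a linear combination, with positive coefficients, of the terms
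\[
g_n^{\,l-j}\sum_{i\in B_n}(i/g_n)^l,\qquad 1\le l\le j.
\]
The factor $g_n^{\,l-j}$ is non-increasing, and it decreases strictly if $l<j$. Now move all elements $i$ of the block to the right at unit speed, and let $g$ be their geometric mean. The derivative of $\sum(i/g)^l$ is
\[
l\sum_i(i/g)^l\Bigl(\frac1i-\frac1p\sum_{i'}\frac1{i'}\Bigr).
\]
This is zero for $p=1$, and negative for $p\ge2$ by Chebyshev's sum inequality. \hfill$\Box$

\section{Proofs of the theorems}

Throughout, $v=-\log F$ and $L_n(s)=\E e^{-sM_n}$.

\vspace{0.3cm}{\bf Proof of Theorem 2.} If $x_0$ is finite, it is the lower endpoint of both $M_{n-1}$ and $M_n$, so $Y_n$ has lower endpoint zero. If $x_0=-\infty$ and $P(Y_n\le y)>0$, the inequality
\[
F(x)^n\ge P(Y_n\le y)F(x-y)^{n-1}
\]
shows that $F(x-y)/F(x)\to0$ as $x\to-\infty$, and in particular that $y>0$. In both cases $Y_n\ge0$ and
\be\label{left}
F(x)=o(e^{sx})\quad\mbox{as }x\to-\infty,\quad\mbox{for every }s>0 .
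\ee
Hence $L_n(s)=s\int e^{-sx}F(x)^n\,dx$ is finite for $s>0$. For $\sigma>0$ and $n\in\cN$ we get
\be\label{ratio}
\E e^{-(n-1)\sigma Y_n}=\frac{\int F(x)e^{-(n-1)(\sigma x+v(x))}\,dx}{\int e^{-(n-1)(\sigma x+v(x))}\,dx}.
\ee

The function $\sigma x+v(x)$ is lower semicontinuous and tends to infinity with $|x|$. Its minimum $K(\sigma)$ is a finite concave function of $\sigma$. Let $K$ be differentiable at $\sigma$. Then the minimizer is unique and equals $x(\sigma):=K'(\sigma)$.

For $\varepsilon>0$ the compact set $\{x:\sigma x+v(x)\le K(\sigma)+\varepsilon\}$ contains $[x(\sigma),x(\sigma)+\varepsilon/\sigma]$, because $v$ is non-increasing. So each of these sets carries a proportion tending to one of the integral in the denominator of (\ref{ratio}). As $\varepsilon\to0$ the sets shrink to $x(\sigma)$, and on them $|v(x)-K(\sigma)+\sigma x|\le\varepsilon$. Therefore (\ref{ratio}) converges to $F(x(\sigma))$.

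For every $y$ we have $v(x(\sigma))\le v(y)+\sigma(y-x(\sigma))$. Since $x(\sigma)$ is non-increasing and $v(\infty)=0$, it follows that $F(x(\sigma))\to1$ as $\sigma\to0$. By the continuity theorem for Laplace transforms, $(n-1)Y_n$, and hence $nY_n$, converges to a proper random variable $Z\ge0$.

Put $\Phi(\sigma)=-\log\E e^{-\sigma Z}$. Outside a countable set, $\Phi=K-\sigma K'$. Since $K$ is locally Lipschitz, we have $(K/\sigma)'=-\Phi/\sigma^2$ everywhere. Thus $K$ is analytic, and for all $\sigma>0$
\be\label{param}
v(x(\sigma))=\Phi(\sigma),\qquad K(\sigma)=\Phi(\sigma)+\sigma x(\sigma),\qquad x'(\sigma)=-\Phi'(\sigma)/\sigma .
\ee
If $y<x(\infty)$, then $v(y)\ge K(\sigma)-\sigma y\ge\sigma(x(\infty)-y)$ for all $\sigma$, so $F(y)=0$. On the other hand $F(x(\sigma))>0$. Hence $x(\infty)=x_0$.

If $Z=0$ almost surely, then $x(\sigma)=x_0$ and $F(x_0)=1$, which is excluded. So $\Phi'$ is positive and non-increasing. By (\ref{param}), $x(\cdot)$ is a decreasing analytic diffeomorphism of $(0,\infty)$ onto $(x_0,\infty)$, and $v'(x(\sigma))=-\sigma$. This proves (\ref{ode}) and the assertions about $F$ and $F'/F$. Finally, $\Phi$ determines $x(\cdot)$ up to an additive constant, and so determines $F$ up to a shift. \hfill$\Box$

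\vspace{0.3cm}{\bf Proof of Theorem 1.} For the Gumbel law, the constant $\lambda^{-1}\log(n/(n-1))$ is a translator. For the second law in (\ref{laws}), $M_n-\mu$ is distributed as the maximum of $mn$ exponential variables. So, by (\ref{CY}),
\be\label{Ym}
Y_n=\sum_{j=0}^{m-1}\frac{\xi_j}{\lambda(mn-j)}
\ee
is a translator, where the $\xi_j$ are independent and standard exponential. Thus (b) implies (a).

Now assume (a), and let $\cN$ be the set of sizes for which (\ref{main}) holds. We keep the notation of the preceding proof, and replace $\cN$ by an infinite subset whenever convenient.

(i) {\it Normalization.} We may assume that, for each $i$, the sign of $c_{n,i}$ is constant on $\cN$. Absorb degenerate $T_i$ into $d_n$, discard those with zero coefficients, and change signs so that all $c_{n,i}>0$. Since $Y_n=d_n+\sum c_{n,i}T_i\ge0$, each $T_i$ is bounded below. Shift it to have lower endpoint zero. Then $d_n\ge0$. The sequence $nY_n$ is tight, so $nc_{n,i}$ and $nd_n$ are bounded, and we may assume that they converge to limits $\alpha_i$ and $\beta$. Then we can take
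\[
Z=\beta+\sum_i\alpha_iT_i .
\]

(ii) {\it The $T_i$ have exponential moments.} Shift $X$ so that $x_0<0$, and define $w_0$ by $x(w_0)=0$. Fix one $n\in\cN$ and choose $\delta>0$ with $c_{n,i}\ge\delta\alpha_i$ for all $i$. Then $Y_n\ge\delta(Z-\beta)$. By (\ref{ratio}) and Jensen's inequality,
\[
\Phi(\delta s)-\delta\beta s\le-\log\E e^{-sY_n}\le\frac{\int vF^{n-1}e^{-sx}\,dx}{\int F^{n-1}e^{-sx}\,dx}.
\]
Let $0<s\le1$. The denominator is at least $F(0)^{n-1}/s$, and the part of the numerator over $x<0$ is bounded, by (\ref{left}). On $x>0$ we apply Chebyshev's integral inequality to the decreasing function $v$ and the increasing function $F^{n-1}$. Using also (\ref{param}), we obtain
\be\label{tail1}
\Phi(\delta s)\le Cs+s\int_0^\infty v(x)e^{-sx}\,dx=Cs+\int_0^{w_0}\bigl(1-e^{-sx(w)}\bigr)\Phi'(w)\,dw .
\ee

On $(0,w_0]$ we have $0\le wx(w)\le K(w)$. Also $K(0+)=0$, because $K(w)\le wy+v(y)$ for all $y$. Hence $x(w)\le\eta/w+C_\eta$ for every $\eta>0$. For small $s$ the last integral in (\ref{tail1}) is therefore at most
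\[
\int_0^{w_0}\min\{1,\eta s/w\}\Phi'(w)\,dw+O(s)=\Phi(\eta s)+\eta s\,x(\eta s)+O(s)=K(\eta s)+O(s).
\]
Taking $\eta=\delta/27$ gives $\Phi(w)\le K(w/27)+O(w)$ on $(0,w_0]$. Integrating $(K/\sigma)'=-\Phi/\sigma^2$, we find a constant $C$ such that
\be\label{tail2}
K(\sigma)\le\sigma\int_\sigma^{w_0}K(w/27)\frac{dw}{w^2}+C\sigma^{2/3},\qquad0<\sigma\le w_0 .
\ee

Put $G(\sigma)=K(\sigma)-2C\sigma^{2/3}$. Since $\sigma\int_\sigma^\infty(w/27)^{2/3}w^{-2}dw=\sigma^{2/3}/3$, inequality (\ref{tail2}) implies
\[
G(\sigma)\le\sigma\int_\sigma^{w_0}G(w/27)\frac{dw}{w^2}.
\]
As $G(0+)=0$, a positive supremum $S$ of $G$ on $(0,w_0]$ would be attained at some $\sigma$, and then $S\le S(1-\sigma/w_0)$. This is impossible, so $K(\sigma)\le2C\sigma^{2/3}$.

By (\ref{param}), $v(x(\sigma))\le2C\sigma^{2/3}$ and $x(\sigma)\le2C\sigma^{-1/3}$. Hence $x^2v(x)$ is bounded for $x\ge0$, and $\int_0^\infty v<\infty$. Returning to (\ref{tail1}), we get $\Phi(\sigma)\le C'\sigma$ for small $\sigma$. This says that $v\le-C'v'$ for large $x$. So $1-F$ decays exponentially. It follows in turn that $M_n$, $Y_n$, each $T_i$ and $Z$ have a finite exponential moment of some positive order.

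(iii) {\it The series $\rho$ converges.} Rescale $X$ so that $\E Z=1$. Now $\Phi$ is holomorphic at zero with $\Phi'(0)=1$. By (\ref{param}), $x(\sigma)+\log\sigma$ is also holomorphic at zero. Define $Q$ on $(0,u_*)$, where $u_*=\Phi(\infty)$, by
\[
Q(v(x))=e^{-x},\qquad x>x_0 .
\]
Then $Q$ is real analytic and extends holomorphically to the origin, where it has a simple zero. A further shift of $X$ gives $Q'(0)=1$. Let $\rho$ and $P_j$ be associated with $Q$ as in Section 2.

The variable $v(M_n)$ has density $ne^{-nu}$ on $(0,u_*)$. By (\ref{left}), $L_n(s)$ differs from $n\int_0^\varepsilon e^{-nu}Q(u)^s\,du$ by an entire function of $s$. Put
\[
\Psi(c,d;s)=e^{-ds}\prod_i\E e^{-sc_iT_i},\qquad c=(c_i).
\]
For each fixed $s$ this is holomorphic in $(c,d)$ near the origin. With $c_n=(c_{n,i})$, equation (\ref{main}) reads $L_n(s)=L_{n-1}(s)\Psi(c_n,d_n;s)$.

Fix a positive integer $j$. Since $c_n\to0$, the last factor is holomorphic in ${\rm Re}\,s>-j-1$ for all large $n\in\cN$. Comparing residues at $s=-j$, by (\ref{res}) and (\ref{rhoj}), we get
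\be\label{exact}
\Psi(c_n,d_n;-j)=\rho(1/n,-j)\qquad\mbox{for all large }n\in\cN .
\ee

Let $\mathcal I$ be the ideal of holomorphic germs in $(c,d,z)$ at the origin that vanish at $(c_n,d_n,1/n)$ for all large $n\in\cN$. It is proper, it does not contain $z$, and it contains every germ that has a power in it. By (\ref{exact}), it contains $\Psi(c,d;-j)-\rho(z,-j)$ for every $j$.

Let $(c(\tau),d(\tau),z(\tau))$ be any arc along which $\mathcal I$ vanishes. Then
\be\label{arc}
\Psi(c(\tau),d(\tau);s)=\rho(z(\tau),s)
\ee
holds, as an identity of formal power series in $\tau$, for $s=-1,-2,\ldots$ The coefficients on both sides are polynomials in $s$, so (\ref{arc}) holds for all $s$. By Lemma 2 there is such an arc with $z(\tau)\not\equiv0$, and after a change of parameter $z(\tau)$ is a power of $\tau$. The left side of (\ref{arc}) converges. Hence $\rho(\cdot,s)$ converges for every $s$, and by Lemma 1, $Q$ has one of the forms (\ref{Qform}).

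We record one more consequence. We now know that $z\,(\Psi(c,d;1)-\rho(z,1))$ is a holomorphic germ. By (\ref{arc}) and Lemma 2 it belongs to $\mathcal I$. Thus
\be\label{s1}
L_n(1)/L_{n-1}(1)=\rho(1/n,1)\qquad\mbox{for all large }n\in\cN .
\ee

(iv) {\it The constant $\alpha$ in {\rm(\ref{Qform})} is zero.} At $u=\Phi(\sigma)$ we have $Q'(u)/Q(u)=1/\sigma$, which tends to zero as $u\uparrow u_*$. By (\ref{Qform}), $Q'/Q$ decreases strictly from $\infty$ to $\alpha$ on $(0,\infty)$. So $\alpha\le0$.

Suppose that $\alpha<0$. Then $u_*$ is finite, and it is the unique maximum point on $(0,\infty)$ of the function (\ref{Qform}). The variable $M_n$ has an atom of mass $e^{-nu_*}$ at $x_0=-\log Q(u_*)$. Therefore $L_n(1)=\ell_n+\varepsilon_n$, where
\[
\ell_n=n\int_0^\infty e^{-nu}Q(u)\,du,\qquad
\varepsilon_n=n\int_{u_*}^\infty e^{-nu}\bigl(Q(u_*)-Q(u)\bigr)\,du>0 .
\]
Here $\ell_n$ is a rational function of $n$ whose expansion at infinity is $n^{-1}A(1/n,1)$. So $\rho(1/n,1)=\ell_n/\ell_{n-1}$. Now (\ref{s1}) gives $\varepsilon_n/\varepsilon_{n-1}=\ell_n/\ell_{n-1}\to1$ along $\cN$. But $\varepsilon_n/\varepsilon_{n-1}\le e^{-u_*}n/(n-1)$, a contradiction.

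Hence $\alpha=0$ and $u_*=\infty$. Solving $Q(-\log F(x))=e^{-x}$ and undoing the changes of location and scale, we obtain (\ref{laws}) with some positive integer $m$.

(v) {\it The bound $m\le k$.} In the second case of (\ref{laws}), the Laplace transform shows that $Y_n$ has the law (\ref{Ym}). Let $\kappa_r$ denote the $r$th cumulant. For $r\ge2$ and $n\in\cN$,
\be\label{cum}
\sum_i\kappa_r(T_i)c_{n,i}^{\,r}=(r-1)!\sum_{j=0}^{m-1}\bigl(\lambda(mn-j)\bigr)^{-r}.
\ee
Consider the positive sequences $c_{n,i}$ and $1/(mn-j)$, indexed by $n\in\cN$. We may assume that the ratio of any two is constant or strictly monotone. Choose representatives $w^{(1)},\ldots,w^{(q)}$ of the classes of proportional sequences, ordered so that each $w^{(l+1)}/w^{(l)}$ is strictly increasing.

Fix $n_1<\cdots<n_q$ in $\cN$. Among the products $\prod_lw^{(l)}_{n_{\pi(l)}}$, where $\pi$ is a permutation, the one with $\pi$ the identity is strictly the largest, since exchanging an inverted pair increases the product. So $\det\bigl((w^{(l)}_{n_j})^r\bigr)\ne0$ for large $r$. The $r$th powers of the representatives are then linearly independent.

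By (\ref{cum}), each of the sequences $1/(mn-j)$ must be proportional to one of the sequences $c_{n,i}$. No two of the former are proportional, so $m\le k$. \hfill$\Box$

\vspace{0.3cm}{\bf Proof of Theorem 3.} Both translators have lower endpoint zero, so $d=0$. Write $F(x)=ax^p+O(x^{p+1})$ with $a>0$ and an integer $p\ge1$, and let $B_n$ and $g_n$ be as in Lemma 3.

By Watson's lemma, the asymptotic series of $L_n(s)$ as $s\to\infty$ is obtained by replacing $x^l$ with $l!\,s^{-l}$ in the Maclaurin series of $F^n$. In particular, $R_n:=L_n/L_{n-1}$ satisfies $R_n(s)\sim a(g_n/s)^p$. The hypothesis $R_{n'}(s)=R_n(cs)$ therefore gives $c=g_n/g_{n'}<1$, and
\be\label{two}
R_n(g_ns)=R_{n'}(g_{n'}s).
\ee

Define a comparison function on $[0,\infty)$ by
\[
\tilde F(x)=ax^p\quad\mbox{if }p\ge2,\qquad\qquad \tilde F(x)=a\int_0^xe^{-\lambda y}\,dy\quad\mbox{if }p=1,
\]
where the real number $\lambda$ is chosen so that $F$ and $\tilde F$ have the same coefficient of $x^2$. For large $s$ the corresponding ratios are $\tilde R_n(s)=a(g_n/s)^p$ and $\tilde R_n(s)=an/(s+n\lambda)$, respectively. They satisfy (\ref{two}), and they are Laplace transforms of measures $\tilde G_n$ with locally bounded densities.

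Suppose that $F(x)-\tilde F(x)\sim abx^{p+j}$ as $x\to0$, with $b\ne0$. Then $j\ge1$ and $(p,j)\ne(1,1)$. As $s\to\infty$, the difference $\log R_n(s)-\log\tilde R_n(s)$ is asymptotic to
\[
b\bigl[n(pn+1)_j-(n-1)(pn-p+1)_j\bigr]s^{-j}=\frac{b(j+1)}p\sum_{i\in B_n}(i)_j\,s^{-j},
\]
where we used $(i)_{j+1}-(i-1)_{j+1}=(j+1)(i)_j$. The same holds for $n'$, and then (\ref{two}) contradicts Lemma 3. Hence $F=\tilde F$ near zero.

It remains to extend this equality. Let $G_n$ be the law of $Y_n$, and suppose that $F=\tilde F$ on $[0,x_1]$ with $x_1>0$. On this interval $F^{n'-1}*(G_{n'}-\tilde G_{n'})=0$. By Titchmarsh's convolution theorem, $G_{n'}=\tilde G_{n'}$ on $[0,x_1)$. By (\ref{two}), $G_n=\tilde G_n$ on $[0,x_1/c)$.

If $n=1$, this says that $F=\tilde F$ on $[0,x_1/c)$. If $n\ge2$, then $F^n-\tilde F^n=(F^{n-1}-\tilde F^{n-1})*\tilde G_n$ there. Both $F$ and $\tilde F$ are at least $F(x_1)>0$ beyond $x_1$, so
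\[
|F(x)-\tilde F(x)|\le C\int_{x_1}^x|F(y)-\tilde F(y)|\,dy,\qquad x_1\le x<x_1/c ,
\]
and Gronwall's inequality gives the same conclusion.

Since $c<1$, iteration yields $F=\tilde F$ on $[0,\infty)$. Finally, $F(\infty)=1$ forces $p=1$ and $\lambda=a$, so $X$ is exponential. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{AH10} M. Ahsanullah and G. G. Hamedani, {\it Exponential Distribution: Theory and Methods}, Nova Science, New York, 2010.

\bibitem{ANY11} M. Ahsanullah, V. B. Nevzorov and G. P. Yanev, Characterizations of distributions via order statistics with random exponential shifts, arXiv:1107.4716.

\bibitem{ADMO26} D. G. Aleksi\'c, D. D\v{z}ami\'c, B. Milo\v{s}evi\'c and M. Obradovi\'c, Extending an order-statistic characterization of the exponential distribution, arXiv:2607.13302.

\bibitem{AV13} B. C. Arnold and J. A. Villase\~nor, Exponential characterizations motivated by the structure of order statistics in samples of size two, {\it Statist. Probab. Lett.} 83 (2013), 596--601.

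\bibitem{AN72} K. B. Athreya and P. E. Ney, {\it Branching Processes}, Springer, 1972.

\bibitem{CLS12} A. Casta\~no-Mart\'inez, F. L\'opez-Bl\'azquez and B. Salamanca-Mi\~no, Random translations, contractions and dilations of order statistics and records, {\it Statistics} 46 (2012), 57--67.

\bibitem{CY13} S. Chakraborty and G. P. Yanev, Characterization of exponential distribution through equidistribution conditions for consecutive maxima, {\it J. Stat. Appl. Probab.} 2 (2013), 237--242.

\bibitem{JP00} T. de Jong and G. Pfister, {\it Local Analytic Geometry}, Vieweg, 2000.

\bibitem{MO14} B. Milo\v{s}evi\'c and M. Obradovi\'c, Some characterizations of exponential distribution based on order statistics, arXiv:1412.5019.

\bibitem{MS16} C. Mitschi and D. Sauzin, {\it Divergent Series, Summability and Resurgence I}, Lecture Notes in Math. 2153, Springer, 2016.

\bibitem{R53} A. R\'enyi, On the theory of order statistics, {\it Acta Math. Acad. Sci. Hungar.} 4 (1953), 191--231.

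\bibitem{WA04} J. Weso{\l}owski and M. Ahsanullah, Switching order statistics through random power contractions, {\it Aust. N. Z. J. Stat.} 46 (2004), 297--303.

\bibitem{YC14} G. P. Yanev and S. Chakraborty, A characterization of exponential distribution and the Sukhatme--R\'enyi decomposition of exponential maxima, arXiv:1412.8401.

\end{thebibliography}

\end{document}
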